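# Identical Deterministic UAVs with Unlabelled Range-only Measurements Can Stabilize Evenly Spaced Circumnavigation If and Only If Their Number Is Odd

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single UAV can orbit an unknown target using only its range to the target. This paper asks whether a team can also spread evenly along the orbit using only ranges. We consider $N\ge2$ constant-speed point UAVs in still air around a stationary target, with a turn-rate limit strictly above the rate needed to fly the orbit. They run the same deterministic controller and have no communication link. Each measures its range to the target and the unlabelled ranges to its teammates. We prove that even spacing can be stabilized if and only if $N$ is odd. For even $N$, formations with alternating gaps trap every such controller, and arbitrarily small measurement errors extend the failure to an open set of initial states. For odd $N$, an explicit time-invariant controller with two states and two scalar measurements gives exponential convergence. It works on any compact set of initial states with distinct headings, provided one gain is small enough and a saturation level is large enough. For even $N$, the same controller reaches an alternating formation at a nearly correct radius. Finally, with exact measurements, one idealized controller succeeds from every untrapped state with distinct positions, for either parity.

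## I. Introduction

Circumnavigation keeps a target under observation by flying around it at a prescribed distance. When GPS is denied, range is often the only measurement available. Shames et al. [2] localized the target from ranges, using the vehicle's own position. Matveev et al. [3] and Cao et al. [4] used range and range rate instead. Cao [1] obtained a range-only controller by adding a sliding-mode estimator, and Dong et al. [5] treated moving targets with a PD-like law.

A team covers the target best when its members are evenly spaced. Sepulchre et al. [6] stabilized such formations using relative positions and headings. The recent design of Singh et al. [7] is range-only toward the target, but it uses speed control, communication and relative displacements between teammates, and its formation guarantee is local. The difficulty with ranges between teammates is that they do not show who is ahead. Existing designs resolve this by making the vehicles different. Lo Iudice et al. [8] elect a pacemaker at random to balance agents on a circle, and the distance-only formation controllers in [9], [10] give the agents different probing frequencies. To our knowledge, it has remained open whether identical vehicles can achieve even spacing from ranges alone.

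We show that the answer depends on the parity of the team size (Corollary 6.2). The main result is the feedback law of Theorem 5.2, which is designed in two steps. First, the position of each UAV along the orbit is assumed to be directly controlled. If every UAV advances at a rate equal to the sum of its inverse squared ranges to the others, a convex energy of the team is conserved. Pulling each UAV toward the running average of its own position then dissipates this energy. A rigidity lemma shows that the process can stop only when the gaps alternate, which for odd $N$ means that they are equal. Second, this law is realized through the bounded turn rate of a constant-speed UAV, with no range rate, bearing, label or probing signal.

Several ingredients have earlier sources. Symmetry obstructions for anonymous robots are classical [11]. Formations with alternating gaps are a known difficulty in circle formation, although robots that see positions can overcome it [12]. Oscillators with even coupling are known to have conservative dynamics [13], [14]. The inverse-square flow arises for the poles of KdV solutions [15], and Lemma 4.1 is a degenerate case of the Weierstrass addition theorem. Washout filters are standard [16], and the center of the turning circle serves as a Lyapunov variable in [6]. Section VI draws on signalling by motion [17] and on distinct turning frequencies [9].

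Section II states the problem and Section III proves the obstruction. Sections IV and V carry out the two design steps. Section VI determines the initial states from which the mission is possible. Section VII gives examples and Section VIII concludes.

## II. Problem Statement

Identify the plane with $\mathbb C$ and place the target at the origin. Choose units so that the speed and the desired radius equal one. UAV $j\in\{1,\dots,N\}$ has position $p_j$, heading $\psi_j$ and dynamics

$$\dot p_j=e^{\mathrm i\psi_j},\qquad \dot\psi_j=\omega_j,\qquad |\omega_j|\le\bar\omega, \tag{1}$$

where $\bar\omega>1$. It measures $r_j=|p_j|$ and the multiset $\mathcal D_j$ of ranges $d_{jl}=|p_j-p_l|$, $l\ne j$. The UAVs are points, and collision avoidance is not part of the mission.

**Definition 2.1.** An *anonymous controller* is one deterministic causal rule, started on all UAVs at $t=0$, that computes $\omega_j(t)$ from the history of $(r_j,\mathcal D_j)$. It may depend on $N$ and on time, and it may have unlimited memory.

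The only regularity we require is existence of solutions. When the rule is connected to one or more UAVs whose measurements are Lipschitz functions of their positions, a solution must exist on $[0,\infty)$. This holds for sampled-data rules and for locally Lipschitz dynamic feedback without finite escape.

**Definition 2.2.** A controller *succeeds* from an initial state if, along every solution, all $r_j\to1$ and all angular gaps between neighboring UAVs, seen from the target, tend to $2\pi/N$.

Let $\mathcal C=\{\vartheta\in\mathbb R^N:\vartheta_1<\dots<\vartheta_N<\vartheta_1+2\pi\}$, and extend each $\vartheta\in\mathcal C$ by $\vartheta_{j+N}=\vartheta_j+2\pi$.

**Definition 2.3.** A vector $\vartheta\in\mathcal C$ is *isogonal* if $\vartheta_{j+2}-\vartheta_j=4\pi/N$ for all $j$, and *regular* if $\vartheta_{j+1}-\vartheta_j=2\pi/N$ for all $j$. A team state is *trapped* if, after relabelling,

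$$(p_j,\psi_j)=(e^{\mathrm i\vartheta_j}p,\ \psi+\vartheta_j)$$

for some $p\neq0$, some $\psi$, and some $\vartheta$ that is isogonal but not regular.

The gaps of an isogonal vector have periods $2$ and $N$. For odd $N$ they are therefore equal, and there are no trapped states. For even $N$, trapped states come arbitrarily close to the desired formation.

An isogonal set of points is invariant under rotation by $4\pi/N$ and under the reflection exchanging $\vartheta_1$ and $\vartheta_2$. These maps act transitively on the points. Hence *all points of an isogonal set have the same multiset of distances to the others*.

Throughout, $\mathbf 1$ is the all-ones vector and $\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$.

## III. An Obstruction for Even Teams

**Theorem 3.1.** *Let $N$ be even. Fix an anonymous controller and a trapped state.*

*(a) The controller does not succeed from this state.*

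*(b) For every $\eta>0$, the state has a neighborhood from each point of which the mission fails under suitable measurement errors, of size at most $\eta(1+r_j)$ for UAV $j$.*

*Proof.* Let $\Delta$ be the multiset $\{|e^{\mathrm i\vartheta_j}-e^{\mathrm i\vartheta_l}|:l\neq j\}$, which does not depend on $j$. Run the controller on one UAV starting at $(p,\psi)$, feeding it its own range $r^0$ and the multiset $r^0\Delta$. Call the trajectory $(p(t),\psi(t))$.

The rotated copies $p^0_j(t)=e^{\mathrm i\vartheta_j}p(t)$ generate exactly these measurements for every $j$. They therefore form a solution for the team. Its angular gaps never change, which proves (a).

A nearby initial state is obtained by applying to UAV $j$ a rigid motion $g_j(z)=e^{\mathrm i\mu_j}z+\zeta_j$ with $|\mu_j|,|\zeta_j|\le\eta'\le1$. Feed each UAV the measurements of the solution above, so that it applies the same input as before. Its trajectory is then $p_j(t)=g_j(p_j^0(t))$, and

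$$|p_j-p_j^0|\le\eta'(1+r^0),\qquad |r_j-r^0|\le\eta'.$$

The measurement errors are thus at most $4\eta'(1+r_j)$. If all $r_j\to1$, the gaps eventually stay within $O(\eta')$ of the unequal gaps of $\vartheta$. Taking $\eta'$ small proves (b). ∎

## IV. A Controller Based on Direct Phase Control

In this section the UAVs lie on the unit circle and their angles $\vartheta\in\mathcal C$ are controlled directly. Define

$$G(\theta)=\frac1{4\sin^2(\theta/2)},\qquad y_j(\vartheta)=\sum_{l\ne j}G(\vartheta_j-\vartheta_l),\qquad E=\frac12\sum_jy_j.$$

Then $y_j=\sum_{l\neq j}d_{jl}^{-2}$ is available to UAV $j$. At a regular vector it equals $s^\star=(N^2-1)/12$. For a gain $\kappa>0$, consider

$$\vartheta'=y(\vartheta)-s^\star\mathbf 1-\kappa b,\qquad b'=y(\vartheta)-s^\star\mathbf 1-2\kappa b,\qquad b(0)=0, \tag{2}$$

where a prime on a state denotes the derivative with respect to a time $\tau$. UAV $j$ stores the scalar $b_j$. The vector $q=\vartheta-b$ satisfies $q'=\kappa(\vartheta-q)$, so it is a running average of $\vartheta$.

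With $u=\cot(\theta/2)$,

$$G=\tfrac14(1+u^2),\qquad G'=-\tfrac14u(1+u^2),\qquad G''=\tfrac18(1+u^2)(1+3u^2). \tag{3}$$

On $(0,2\pi)$, $G''$ is positive and strictly increasing in $|\theta-\pi|$. Hence $E$ is convex on $\mathcal C$, and strictly convex modulo $\mathbf 1$. It is minimized at the regular vectors and tends to infinity as any gap closes.

The analysis rests on three lemmas. The first shows that the flow $\vartheta'=y(\vartheta)$ conserves $E$.

**Lemma 4.1.** *On $\mathcal C$, $\nabla E\cdot y=0$ and $\nabla E\cdot\mathbf 1=0$.*

*Proof.* The second identity is rotational invariance. For the first, write

$$\nabla E\cdot y=\sum_j\sum_{l\ne j}\sum_{n\ne j}G'(\vartheta_j-\vartheta_l)\,G(\vartheta_j-\vartheta_n).$$

The terms with $l=n$ cancel in pairs because $G'G$ is odd.

Group the other terms by the set $\{j,l,n\}$. Put $\theta_1=\vartheta_j-\vartheta_l$, $\theta_2=\vartheta_l-\vartheta_n$ and $\theta_3=\vartheta_n-\vartheta_j$. Up to sign, the six terms of the group sum to the determinant with rows $(1,G(\theta_k),G'(\theta_k))$, $k=1,2,3$.

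Since $\theta_1+\theta_2+\theta_3=0$, the numbers $u_k=\cot(\theta_k/2)$ satisfy $u_1u_2+u_2u_3+u_3u_1=1$. Each of them therefore solves

$$u(1+u^2)=(u_1+u_2+u_3)\,u^2+u_1u_2u_3.$$

By (3), the three points $(G(\theta_k),G'(\theta_k))$ lie on one line, so the determinant vanishes. ∎

The second lemma identifies the configurations that this flow only rotates.

**Lemma 4.2.** *A vector $\vartheta\in\mathcal C$ satisfies $y_1=\dots=y_N$ if and only if it is isogonal.*

*Proof.* Isogonal vectors have equal $y_j$ by symmetry, and for $N=2$ every vector is isogonal. Suppose that $N\ge3$ and all $y_j$ are equal.

Let $c_j=(\vartheta_j+\vartheta_{j+1})/2$, and choose $j$ to maximize the periodic sequence $c_j-2\pi j/N$. For $l\ge0$ put

$$A_l=\vartheta_{j+1+l}-c_j,\qquad B_l=c_j-\vartheta_{j-l},\qquad h=A_0=B_0.$$

Maximality gives, for $l\ge1$,

$$A_l+A_{l-1}=2(c_{j+l}-c_j)\le\frac{4\pi l}N\le2(c_j-c_{j-l})=B_l+B_{l-1}. \tag{4}$$

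Adding these inequalities for $l=n,n-2,\dots$ and using $A_0=B_0$ yields

$$T_n:=\sum_{l=1}^n(B_l-A_l)\ge0\qquad(n\ge1).$$

Define $D(x)=G(x-h)-G(x+h)$ for $h<x\le\pi$, and $D(x)=0$ for $x\ge\pi$. On $(h,\pi)$ we have $D'<0$ because $G''>0$. We also have $D''>0$ because $|x-h-\pi|>|x+h-\pi|$. As $D(\pi)=0$, the function $D$ is convex and nonincreasing on $(h,\infty)$.

A UAV at angle $c_j\pm x$, with $h<x\le\pi$, contributes $\pm D(x)$ to $y_{j+1}-y_j$. Let $w_l=-D'_+(B_l)$, where $D'_+$ is the right derivative. This sequence is nonincreasing and eventually zero. Convexity and summation by parts give

$$
\begin{aligned}
0=y_{j+1}-y_j&=\sum_{l\ge1}\big[D(A_l)-D(B_l)\big]\\
&\ge\sum_{l\ge1}w_l(B_l-A_l)=\sum_{n\ge1}(w_n-w_{n+1})T_n\ge0 .
\end{aligned}
$$

So the convexity inequality is an equality for every $l$.

We know that $A_1\le B_1$ and $A_1+B_1=\vartheta_{j+2}-\vartheta_{j-1}\le2\pi$. If $A_1<B_1$, then $A_1<\pi$, and strict convexity on $(h,\pi)$ makes the inequality for $l=1$ strict. Hence $A_1=B_1$.

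Now (4) with $l=1$ gives $c_{j+1}-c_j=2\pi/N$, so $j+1$ is also a maximizer. By induction, $\vartheta_{j+2}-\vartheta_j=2(c_{j+1}-c_j)=4\pi/N$ for all $j$. ∎

The third lemma will give exponential convergence. Let

$$L=\{x\in\mathbb R^N:x_{j+2}=x_j\text{ for all }j\},$$

with indices modulo $N$. This is the space of directions along the isogonal family. For odd $N$, $L=\mathbb R\mathbf 1$.

**Lemma 4.3.** *Let $J$ be the Jacobian of $y$ at an isogonal vector. Then $JL^\perp\subset L^\perp$, and all eigenvalues of $J$ on $L^\perp$ are purely imaginary and nonzero.*

*Proof.* Extend $x$ periodically. Since $G(\theta)=\sum_{n\in\mathbb Z}(\theta+2\pi n)^{-2}$,

$$(Jx)_j=2\sum_{l\in\mathbb Z\setminus\{j\}}\frac{x_j-x_l}{(\vartheta_l-\vartheta_j)^3}.$$

Shift and rescale the angles so that $\vartheta_{2n}=n$ and $\vartheta_{2n+1}=n+g$, where $0<g<1$. This multiplies $J$ by a positive constant.

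The operator $J$ commutes with the shift of indices by two. The complexification of $L^\perp$ is spanned by the $N$-periodic sequences with $x_{j+2}=e^{\mathrm ik}x_j$, $0<k<2\pi$. This proves invariance. On such a sequence, $J/2$ acts on $(x_0,x_1)$ by the matrix

$$\begin{pmatrix}F(0)-H&-F(k)\\ \overline{F(k)}&-F(0)-H\end{pmatrix},\qquad F(k)=\sum_{n\in\mathbb Z}\frac{e^{\mathrm ink}}{(n+g)^3},\quad H=\sum_{n\ne0}\frac{e^{\mathrm ink}}{n^3}.$$

Its eigenvalues are $-H\pm\sqrt{F(0)^2-|F(k)|^2}$.

Put $\sigma=1-k/\pi\in(-1,1)$ and $u=\cot\pi g$. The classical series $\sum_{n\ge1}n^{-3}\sin nk=k(\pi-k)(2\pi-k)/12$ gives $H=\mathrm i\pi^3\sigma(1-\sigma^2)/6$. Differentiating the Fourier series $\sum_ne^{\mathrm ink}/(n+g)=\pi e^{\mathrm i\pi\sigma g}/\sin\pi g$ twice in $g$ gives

$$F(k)=\frac{\pi^3e^{\mathrm i\pi\sigma g}}{2\sin\pi g}\,\big(1-\sigma^2+2u^2-2\mathrm i\sigma u\big).$$

This formula extends to $k=0$ by continuity. The last factor has squared modulus $(1-\sigma^2)^2+4u^2+4u^4$. The eigenvalues are therefore

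$$-\frac{\mathrm i\pi^3}6(1-\sigma^2)\Big(\sigma\pm\frac3{\sin\pi g}\Big),$$

which are imaginary and nonzero. ∎

**Theorem 4.4.** *For every $N\ge2$, $\kappa>0$ and $\vartheta(0)\in\mathcal C$, the solution of (2) exists for all $\tau\ge0$ and stays in $\mathcal C$, with $E(\vartheta(\tau))\le2E(\vartheta(0))$. Moreover $\Pi b\to0$, and every limit point of $\Pi\vartheta$ is isogonal. For odd $N$, all gaps tend to $2\pi/N$.*

*Proof.* Let $W=E(\vartheta)+E(q)$, where $q=\vartheta-b$. By Lemma 4.1 and convexity,

$$W'=-\kappa\big(\nabla E(\vartheta)-\nabla E(q)\big)\cdot(\vartheta-q)\le0,$$

with equality only when $\Pi b=0$.

The pair $(\Pi\vartheta,\Pi q)$ obeys an autonomous system on $\Pi\mathcal C\times\Pi\mathcal C$, where the sublevel sets of $W$ are compact. This gives existence and the energy bound.

On an invariant set with $\Pi b\equiv0$, equation (2) forces $\Pi y\equiv0$. LaSalle's principle and Lemma 4.2 complete the proof. ∎

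## V. A Revised Controller Based on Turn Rate Only

We now return to (1). Fix $0<\delta<\bar\omega-1$ and $\kappa>0$. UAV $j$ needs only the two scalars $r_j$ and $s_j=\sum_{l\ne j}d_{jl}^{-2}$. Define

$$e_j=\tfrac12(r_j^2-1)-a_j,\qquad m_j=\min\{s_j,M\}-s^\star,$$

where $M\ge s^\star$ is a saturation level. The controller is

$$
\begin{aligned}
\omega_j&=1+\delta\tanh e_j+v_j,&\qquad v_j&=\varepsilon(m_j-\kappa b_j),\\
\dot a_j&=\tanh e_j,&\dot b_j&=\varepsilon(m_j-2\kappa b_j),
\end{aligned} \tag{5}
$$

with $a_j(0)=b_j(0)=0$.

The closed loop is locally Lipschitz, also where positions coincide, and its solutions exist for all time. Since $|m_j|\le M$, we have $|b_j|\le M/(2\kappa)$ and $|v_j|\le2\varepsilon M$. The turn-rate limit thus holds whenever $\delta+2\varepsilon M\le\bar\omega-1$.

Introduce the coordinates

$$\xi_j=\mathrm i\,p_je^{-\mathrm i\psi_j}-1,\qquad \chi_j=(\xi_j,e_j),\qquad \vartheta_j=\psi_j-\tfrac\pi2-\delta a_j-t.$$

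Here $\xi_j=0$ means that the UAV is on the desired orbit and heading counterclockwise along it. Differentiation gives the exact equations

$$\dot\xi_j=\mathrm i-\mathrm i\omega_j(1+\xi_j),\qquad \dot e_j=\operatorname{Im}\xi_j-\tanh e_j,\qquad \dot\vartheta_j=v_j. \tag{6}$$

Write the first two as $\dot\chi_j=f(\chi_j,v_j)$.

**Lemma 5.1.** *The origin of $\dot\chi=f(\chi,0)$ is globally asymptotically stable, and its linearization $\mathcal A_0$ is Hurwitz. For every compact set of initial values and every $\gamma>0$, there are $T_0,v_0>0$ such that $\sup_t|v(t)|\le v_0$ implies $|\chi(t)|\le\gamma$ for all $t\ge T_0$.*

*Proof.* For $v=0$, the proper function $U=\frac12|\xi|^2+\delta\ln\cosh e$ satisfies $\dot U=-\delta\tanh^2e$. If $e\equiv0$, then (6) gives $\operatorname{Im}\xi\equiv0$ and then $\operatorname{Re}\xi\equiv0$. LaSalle's principle proves global asymptotic stability.

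The characteristic polynomial of $\mathcal A_0$ is $\lambda^3+\lambda^2+(1+\delta)\lambda+1$, which is Hurwitz for $\delta>0$.

By the converse Lyapunov theorem [18, Thm. 4.17], the globally asymptotically stable system has a smooth proper Lyapunov function whose derivative is negative away from the origin. On the compact shell between a small sublevel set and a large one, the derivative stays uniformly negative for small $|v|$. This proves the last claim. ∎

Since $a_j=\operatorname{Re}\xi_j+\frac12|\xi_j|^2-e_j$ is a function of $\chi_j$, the position can be written as

$$p_j=e^{\mathrm i(t+\vartheta_j)}\rho(\chi_j),\qquad \rho(\chi_j)=e^{\mathrm i\delta a_j}(1+\xi_j),\qquad\rho(0)=1. \tag{7}$$

Thus $s=(s_j)$ is a smooth function of $(\vartheta,\chi)$ near $\mathcal C\times\{0\}$. When all $\chi_j$ are equal, $s=y(\vartheta)/|1+\xi_1|^2$. In the slow time $\tau=\varepsilon t$,

$$\vartheta'=m-\kappa b,\qquad b'=m-2\kappa b. \tag{8}$$

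This is (2) when $\chi=0$ and the saturation is inactive. Moreover, $\vartheta(0)=\psi(0)-\frac\pi2\mathbf 1$ depends only on the initial headings.

**Theorem 5.2.** *Let $N\ge2$. Let $K$ be any compact set of initial states in which the $N$ headings are pairwise distinct, and let $M>2\max_KE(\psi)$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, controller (5) respects the turn-rate limit and has the following properties.*

*(a) From every state in $K$, the team converges exponentially to an isogonal formation moving counterclockwise around the target, on a circle of radius $1/(1+v_\infty)$ with $|v_\infty|\le\varepsilon M$.*

*(b) If $N$ is odd, this formation is regular and the radius is exactly one. The limiting motion is a locally exponentially stable periodic orbit of the full closed loop, including the controller states.*

*Proof.* The minimum of $E$ is $Ns^\star/2$, so $M>s^\star$. We first analyze a neighborhood of an isogonal formation and then show that every solution enters one.

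*Step 1: Differences between UAVs decay near an isogonal vector.* Fix an isogonal $\vartheta^*$ with $y_j(\vartheta^*)<M$, and let $J$ be the Jacobian of $y$ there. Write

$$\Pi(\vartheta-\vartheta^*)=\beta+x,\qquad \beta\in L\cap\mathbf 1^\perp,\quad x\in L^\perp.$$

Put $z=(x,\Pi b)$ and $\tilde\chi=(\chi_j-\chi_1)_j$. We work in the region where $|\beta|$, $|x|$ and all $|\chi_j|$ are at most a small number $\gamma$. The saturation is inactive there. All constants below are independent of small $\gamma$ and $\varepsilon$.

By (7), $s=y(\vartheta)/|1+\xi_1|^2+O(|\tilde\chi|)$. Since $\vartheta^*+\beta$ is isogonal, $\Pi y(\vartheta^*+\beta)=0$. Together with $Jx\in L^\perp$, this gives

$$\Pi m=Jx+O(\gamma|x|+|\tilde\chi|).$$

Let $P$ be the orthogonal projector onto $L^\perp$. Then (8) yields

$$\dot z=\varepsilon\big[\mathcal Az+O(\gamma|z|+|\tilde\chi|)\big],\qquad \mathcal A(x,\Pi b)=(Jx-\kappa Pb,\ Jx-2\kappa\Pi b).$$

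On the component of $\Pi b$ in $L$, the map $\mathcal A$ acts as $-2\kappa$. Each eigenvalue $\mathrm i\nu$ of $J$ on $L^\perp$ contributes the two eigenvalues

$$\tfrac12\Big(\mathrm i\nu-2\kappa\pm\sqrt{4\kappa^2-\nu^2}\Big). \tag{9}$$

By Lemma 4.3, $\nu$ is real and nonzero, so $\mathcal A$ is Hurwitz.

Next, $|v_j-v_1|=O(\varepsilon)(|z|+|\tilde\chi|)$ and $|v_j|\le2\varepsilon M$. Hence

$$\dot{\tilde\chi}_j=\mathcal A_0\tilde\chi_j+O(\gamma+\varepsilon)|\tilde\chi|+O(\varepsilon)|z|.$$

Choose norms from the Lyapunov equations for $\mathcal A$ and $\mathcal A_0$, and fix $\gamma$ small enough. There are $c,C>0$ such that, for small $\varepsilon$, the upper right derivatives satisfy

$$D^+\|z\|\le-2c\varepsilon\|z\|+C\varepsilon\|\tilde\chi\|,\qquad D^+\|\tilde\chi\|\le-2c\|\tilde\chi\|+C\varepsilon\|z\|. \tag{10}$$

For $Z=\|z\|+\sqrt\varepsilon\,\|\tilde\chi\|$ and small $\varepsilon$, it follows that

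$$D^+Z\le-c\varepsilon\big(\|z\|+\|\tilde\chi\|\big)\le-c\varepsilon Z.$$

Also $|\dot\beta|=O(\varepsilon)(\|z\|+\|\tilde\chi\|)$. So from any time $t_1$ on, while the solution stays in the region, the total variation of $\beta$ is at most a constant times $Z(t_1)$.

Consequently there is $\gamma_1>0$ with the following property for all small $\varepsilon$. Suppose that

$$|\beta(t_1)|+\|z(t_1)\|\le\gamma_1\quad\text{and}\quad|\chi_j(t)|\le\gamma\ \text{ for all }j\text{ and all }t\ge t_1. \tag{11}$$

Then the solution never leaves the region after $t_1$. Moreover $z\to0$, $\tilde\chi\to0$ and $\beta\to\beta_\infty$, all exponentially.

*Step 2: The common motion converges.* Let $y_\infty$ be the common value of $y_j(\vartheta^*+\beta_\infty)$. Under (11), $s_1$ equals $y_\infty/|1+\xi_1|^2$ up to an exponentially decaying term. Without that term, the equations of UAV 1 have the equilibrium

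$$e=0,\qquad 1+\xi=\frac1{1+v_\infty},\qquad b=\frac{v_\infty}{\varepsilon\kappa},$$

where

$$v_\infty=\frac\varepsilon2\big[y_\infty(1+v_\infty)^2-s^\star\big].$$

For small $\varepsilon$, the right side maps $[-\varepsilon M,\varepsilon M]$ into itself, so a solution $v_\infty$ exists in this interval. If $N$ is odd, then $y_\infty=s^\star$ and we take $v_\infty=0$.

The deviations of $b_1$ and $\chi_1$ from this equilibrium satisfy inequalities of the form (10), with $-2\kappa$ in the role of $\mathcal A$, up to exponentially decaying additive terms. They therefore decay exponentially. By (7), the radii and angular gaps converge as claimed in (a) and (b).

For odd $N$, take $\vartheta^*$ regular, so that $\beta=0$ and $m=Jx+O(\gamma|x|+|\chi|)$. The estimates (10) then hold near zero with $(x,b)$ in place of $z$ and $\chi$ in place of $\tilde\chi$. The additional component, the mean of $b$, has eigenvalue $-2\kappa$. This proves local exponential stability of the periodic orbit.

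*Step 3: Every solution satisfies (11).* Fix a state in $K$. Label the UAVs and choose representatives of their headings so that $\vartheta(0)\in\mathcal C$. Consider the solution of (2) from $\vartheta(0)$.

By Theorem 4.4, it satisfies $y_j\le E\le2E(\vartheta(0))<M$, and it has an isogonal limit point $\vartheta^*$ modulo $\mathbf 1$. Take $\gamma$ and $\gamma_1$ from Step 1 for this $\vartheta^*$. Choose $\tau_1>0$ at which this solution has $|\beta|+\|z\|<\gamma_1/2$.

Let $0<\gamma'\le\gamma$. Since $|v_j|\le2\varepsilon M$, Lemma 5.1 gives a time $T_0$ such that, for small $\varepsilon$, the true solution has $|\chi_j(t)|\le\gamma'$ for all $t\ge T_0$. This holds uniformly on $K$.

Before $T_0$, the pair $(\vartheta,b)$ changes by $O(\varepsilon T_0)$. After $T_0$, the right sides of (8) and (2) differ by $O(\gamma')$ near the chosen solution of (2). By Gronwall's inequality, the two solutions differ at $\tau_1$ by $O(\gamma'+\varepsilon T_0)$.

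Choose first $\gamma'$ and then $\varepsilon$ small. Then (11) holds at $t_1=\tau_1/\varepsilon$. The same argument applies on a neighborhood of the chosen initial state. Finitely many such neighborhoods cover $K$, which gives $\varepsilon_0$. ∎

**Remark 5.3.** For even $N$, the gaps cannot be improved in general, because Theorem 3.1 shows that no anonymous controller changes them from a trapped state. For odd $N$, local exponential stability implies that small measurement errors cause only proportionally small formation errors near the orbit.

**Remark 5.4.** After the initial transient, the proof gives $s_j<M$, so all separations exceed $M^{-1/2}$. Collisions during the transient are not excluded.

**Remark 5.5.** With $\varepsilon=0$, controller (5) solves the single-UAV problem of [1] globally, by Lemma 5.1. It then has one state, is smooth, and meets any turn-rate limit $\bar\omega>1$.

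## VI. A Controller for Every Untrapped State

Theorem 5.2 requires distinct headings and gains chosen for $K$. We now show that the trapped states are the only obstruction in principle. The next controller relies on exact measurements and infinite precision, and is not meant for implementation.

**Theorem 6.1.** *For each $N\ge2$ there is one anonymous controller that succeeds from every initial state that has distinct positions and is not trapped.*

*Proof.* *Step 1: Signatures.* Each UAV flies one full circle with $\omega_j=1$, which restores its initial state. Along the circle, $r_j^2=|\xi_j(0)+e^{\mathrm it}|^2$, so the UAV learns $\xi_j(0)$. Its *signature* is $(\xi_j(0),\mathcal D_j(0))$, written as a real vector with the ranges sorted.

*Step 2: A broadcast maneuver.* Let

$$\mathcal W=\Big\{\tfrac23+\sum_{n\ge2}\epsilon_n4^{-n}:\epsilon_n\in\{0,1\}\Big\}\subset\big[\tfrac23,\tfrac34\big].$$

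Comparing base-four digits shows that $\mathcal W$ contains no nontrivial three-term arithmetic progression. It has the cardinality of the continuum, so we may fix an injection from finite real tuples into $\mathcal W$.

To broadcast a message, UAV $j$ turns for one time unit at the rate $w_j\in\mathcal W$ that encodes it. It then restores its heading by turning at rate $1-w_j/(2\pi)$ for time $2\pi$. During the first part, with time and headings measured at its start, $d_{jl}^2$ is the sum of a constant, sinusoids of frequencies $w_j$ and $w_l$, and the term

$$-\frac2{w_jw_l}\cos\big(\psi_l-\psi_j+(w_l-w_j)t\big). \tag{12}$$

The unlabelled measurements determine these functions as a multiset, because finitely many distinct analytic functions do not meet on some subinterval.

If $w_l\ne w_j$, then (12) is the only component with frequency in $(0,\frac1{12}]$, so it reveals $|w_l-w_j|$. At most one of $w_j\pm|w_l-w_j|$ lies in $\mathcal W$. Hence $w_l$ is determined, and the phase of (12) then gives $\psi_l-\psi_j$ modulo $2\pi$. Thus each UAV learns the message and relative heading of every UAV whose message differs from its own.

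*Step 3: Spacing the headings.* All UAVs broadcast their signatures. Each then knows whether all signatures are equal.

Suppose that they are. The UAVs then have the same $\xi_j(0)$, so their initial states are rotated copies of one another, at distinct angles. Their multisets $\mathcal D_j(0)$ also agree, so these angles are isogonal by Lemma 4.2. Since the state is not trapped, the angles are regular and the headings are already evenly spaced.

Otherwise, each UAV broadcasts its signature together with the list of signatures and relative headings it has learned. UAV $j$ hears from some UAV with a different signature, whose list contains every UAV sharing the signature of $j$. So every UAV now knows the signatures and relative headings of the whole team.

No two UAVs have the same signature and heading, because these determine the initial position. Order the headings counterclockwise, breaking ties lexicographically by signature, and lift them so that $\psi_1\le\dots\le\psi_N\le\psi_1+2\pi$. During the next $2\pi$ time units, UAV $j$ turns, modulo $2\pi$, through

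$$\frac1N\sum_{l=1}^N\Big[\psi_l-\psi_j-\frac{2\pi(l-j)}N\Big].$$

This quantity is known to UAV $j$ and does not depend on where the cyclic numbering starts. The new headings are evenly spaced.

*Step 4: Reaching the orbit.* All UAVs now start (5) with $\varepsilon=0$ and $a_j=0$. By (6), the phases $\vartheta_j$ stay constant and evenly spaced. Lemma 5.1 gives $\chi_j\to0$, and (7) proves success. ∎

**Corollary 6.2.** *For $N\ge2$ and $\bar\omega>1$, the following are equivalent.*

1. *$N$ is odd.*
2. *Some anonymous controller succeeds from every state in a neighborhood of the evenly spaced formation on the desired orbit.*
3. *Some anonymous controller succeeds from every state with distinct positions.*
4. *Some time-invariant anonymous controller makes the evenly spaced motion a locally exponentially stable periodic orbit and succeeds from every nearby state.*

*Proof.* Statement 1 implies 3 by Theorem 6.1 and implies 4 by Theorem 5.2. Each of 3 and 4 implies 2. For even $N$, trapped states accumulate at the desired formation, so 2 fails by Theorem 3.1. ∎

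## VII. Examples

The following examples are computed by hand.

Two UAVs flying the desired orbit in the same direction always receive the same measurements. If they start a quarter turn apart, no anonymous controller can move them to opposite sides of the target. Four UAVs flying the orbit at the corners of a nonsquare rectangle are trapped in the same way.

For three UAVs, $s^\star=2/3$. At the regular formation,

$$(Jx)_j=\frac{x_{j-1}-x_{j+1}}{3\sqrt3},$$

whose nonzero eigenvalues are $\pm\mathrm i/3$. Feeding back $y$ alone therefore gives undamped oscillations of the gaps. With the running average and $\kappa=1/6$, all eigenvalues in (9) have real part $-1/6$.

## VIII. Conclusion and Future Work

Identical deterministic UAVs with unlabelled range measurements can stabilize evenly spaced circumnavigation of a stationary target exactly when their number is odd. For odd teams, a two-state controller does so on any compact set of initial states with distinct headings, with gains chosen for that set. With exact measurements and distinct initial positions, the mission is possible from precisely the states that are not trapped.

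The bound $\varepsilon_0$ is not explicit, and it remains open whether a time-invariant controller with fixed gains can achieve almost global convergence for odd teams. Wind and collision avoidance during the transient also remain to be treated. Labels and randomization lie outside Theorem 3.1, and it would be useful to know how little of either is needed to stabilize an even team robustly.
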